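# Probability of Oscillations in Long Repressor Rings with Unequal Genes and Time Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how likely a cyclic gene regulatory network is to oscillate when its genes are drawn at random from a library. We treat rings of an odd number $N$ of repressors with a common Hill coefficient, comparable degradation rates and arbitrary time delays. The logarithmic gene strengths are independent copies of a non-constant random variable with integrable positive part. A zero-one law is proved first. If the library has a weakest and a strongest gene, and these two form a toggle switch with more than one equilibrium, then every sufficiently long ring oscillates. Otherwise, the probability of oscillations decays exponentially in $N$. Then, for libraries with a bounded positive density, this probability is determined up to a factor $1+o(1)$ by means of an exact trace formula. There are three regimes, and none depends on the delays. Finally, for log-normal strengths with a small spread $\sigma$ around a design of average gain above one, we show that oscillations are lost at a length $\exp((\Delta+o(1))/\sigma^2)$, and we characterize $\Delta$.

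## 1 Introduction

A ring of repressors is one of the simplest circuits that produce periodic gene expression. The Repressilator (Elowitz and Leibler, 2000) is such a ring with three genes, and the toggle switch (Gardner et al., 2000) is one with two. A longer ring needs a different repressor at each position, so its genes are never identical.

Conditions for oscillations in terms of biochemical parameters were derived in Hori et al. (2011), and extended to networks with time delay in Takada et al. (2012). For repressors of equal strength, the latter paper accounts for the dependence of the equilibrium on the parameters. It concludes that both a larger number of genes and a longer delay favor oscillations. Its Appendix B allows unequal genes, but takes bounds on the linearized gains as given.

Later work has developed these results in several directions. Ivanov and Lani-Wayda (2024) constructed a periodic orbit from the instability of the equilibrium. Page and Perez-Carrasco (2018) analyzed rings with unequal degradation rates and screened random parameter sets numerically. Hara et al. (2026) obtained exact robust instability results for certain cyclic networks, in which the worst perturbation is homogeneous.

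In a ring of unequal genes, however, each gene shifts the operating points of all the others. The linearized gains are then strongly dependent, even when the genes are chosen independently. One expects a nearly silent gene to stop the oscillations, but it is not clear whether a long ring tolerates a moderate mismatch. To our knowledge, the probability of oscillations has not been determined for long random rings.

We ask (i) which libraries of genes produce long oscillators, and (ii) how fast the probability of oscillations vanishes for the other libraries. Under Assumptions 1 and 2 below, Theorem 1 answers (i) completely. Theorem 2 answers (ii) with exact asymptotics when the library has a bounded positive density. Theorem 3 locates the critical length for weak log-normal heterogeneity.

Several ideas are borrowed. The Schwarzian argument for global stability is due to Allwright (1977) and Enciso (2007). The comparison between a long chain of inverters and a two-inverter latch is known from static noise margins in logic circuits (Lohstroh et al., 1983). We also use the splitting argument of Dubins and Freedman (1966), the spectral method of Nagaev (1957), and the exit-problem method of Freidlin and Wentzell (1984). Traces of noisy transfer operators and their weak-noise limits were studied by Cvitanović et al. (1998).

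Section 2 reduces the problem to the loop gain. Sections 3, 4 and 5 present the three theorems. Section 6 gives an example and biological consequences, and Section 7 concludes. Two technical proofs are placed in the appendices.

## 2 Modeling and Nonlinear Analysis for Rings of Unequal Genes

### 2.1 Model of a randomly assembled ring

We use the model of Takada et al. (2012) with repressive interactions:

$$
\dot r_i(t)=-a_ir_i(t)+\frac{\beta_i}{1+p_{i-1}(t-\tau_{p_{i-1}})^\nu},\qquad
\dot p_i(t)=-b_ip_i(t)+c_ir_i(t-\tau_{r_i}). \tag{1}
$$

Here $r_i,p_i\ge0$ are the mRNA and protein concentrations, and indices are taken modulo $N$. The rates $a_i,b_i,c_i,\beta_i$ are positive, and the delays are nonnegative. We call $R_i^2:=c_i\beta_i/(a_ib_i)$ the *strength* of gene $i$, and put $\rho_i:=\log R_i^2$.

**Assumption 1.** The number $N\ge3$ is odd, and $\nu>1$ is fixed. The ratio of any two of the $2N$ degradation rates $a_i,b_i$ is at most a fixed constant $M$.

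**Assumption 2.** The $\rho_i$ are independent copies of a non-constant random variable $\rho$ with $\mathbb E\rho^+<\infty$, where $\rho^+:=\max(\rho,0)$.

The law of $\rho$ is called the *library*. Subject to these assumptions, the rates and delays may depend on $N$ and on all the $\rho_i$. We say that the network *oscillates* if its equilibrium is not globally asymptotically stable, and denote the probability of this event by $P_N$. Remark 1 shows that the other usual definitions give the same results.

### 2.2 Equilibrium and loop gain

Define

$$
g(x):=-\log(1+e^{\nu x}),\qquad \ell(x):=-g'(x)=\frac{\nu}{1+e^{-\nu x}},\qquad F_\rho:=\rho+g .
$$

Note that $0<\ell<\nu$, and that $\log\ell$ is strictly increasing, concave and $\nu$-Lipschitz.

For a *word* $w=(\rho_1,\dots,\rho_m)$, let $F_w:=F_{\rho_m}\circ\dots\circ F_{\rho_1}$ and $I_w:=F_w(\mathbb R)$. If $m\ge2$, the endpoints of the interval $I_w$ depend continuously on $w$, and

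$$
I_w\subset(\rho_m+g(\rho_{m-1}),\ \rho_m). \tag{2}
$$

The logarithmic equilibrium levels $x_i:=\log p_i^*$ satisfy $x_i=F_{\rho_i}(x_{i-1})$. They are unique, because $G:=F_{(\rho_1,\dots,\rho_N)}$ is decreasing. The *loop gain* is

$$
\Gamma:=|G'(x_N)|=\prod_{i=1}^N\ell(x_i),
$$

and $L:=\Gamma^{1/N}$ is the average gain of Takada et al. (2012).

A monotone map $H$ has negative Schwarzian derivative exactly when $(|H'|^{-1/2})''>0$. This property is preserved by composition with maps of the same kind and with Möbius maps (de Melo and van Strien, 1993). It holds for $g$, and hence for every $F_w$.

**Lemma 1.** *Let $H=F_w$, where $w$ has even length. Then $H$ has between one and three fixed points, and the intervals $H^k(\mathbb R)$ decrease to the closed interval between the extreme ones. If there are three, then $H'>1$ at the middle one and $H'<1$ at the others. Moreover, $G^2$ has one fixed point if $\Gamma\le1$. It has three, with $x_N$ in the middle, if $\Gamma>1$.*

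**Proof.** Since $H$ is bounded and increasing, the endpoints of $H^k(\mathbb R)$ converge monotonically to the extreme fixed points. The strictly convex function $(H')^{-1/2}$ takes the value $1$ at most twice, and it does so between any two fixed points. This gives the count and the inequalities.

The map $G$ reverses the order of the fixed points of $G^2$ and fixes $x_N$. Thus $x_N$ is the only one or the middle of three, and the second case forces $\Gamma>1$. Conversely, if $\Gamma>1$, boundedness gives a fixed point on each side of $x_N$. □

### 2.3 Reduction to the loop gain

**Proposition 1.** *Suppose Assumption 1 holds, and let*

$$
\bar\Gamma_N:=\Big(1+M^2\tan^2\frac{\pi}{2N}\Big)^N=1+O(1/N).
$$

*The equilibrium of (1) is globally asymptotically stable if $\Gamma\le1$. It is linearly unstable if $\Gamma>\bar\Gamma_N$.*

**Proof.** Let $T_1,\dots,T_{2N}$ be the reciprocals of the degradation rates, and let $\tau$ be the sum of all delays. The characteristic equation is

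$$
e^{z\tau}\prod_{j=1}^{2N}(1+T_jz)=-\Gamma. \tag{3}
$$

Suppose $\Gamma\le1$. For $\operatorname{Re}z\ge0$, the left side has modulus greater than $1$, except at $z=0$, where it equals $+1$. So the equilibrium is locally stable.

Along any solution, $p_i$ is eventually bounded and bounded away from zero. Let $J_i$ be the interval between the lower and upper limits of $\log p_i(t)$. Variation of constants in (1) gives $J_i\subset F_{\rho_i}(J_{i-1})$. Hence $J_N\subset G^{2k}(\mathbb R)$ for all $k$, and Lemma 1 gives $J_N=\{x_N\}$. All components therefore converge.

Now suppose $\Gamma>\bar\Gamma_N$. For each $\alpha\ge0$ there is a unique $\omega>0$, continuous in $\alpha$, with

$$
\tau\omega+\sum_j\arg\big(1+T_j(\alpha+\mathrm i\omega)\big)=\pi .
$$

At $z=\alpha+\mathrm i\omega$, the left side of (3) is a negative real number, which tends to $-\infty$ as $\alpha\to\infty$. At $\alpha=0$ we have $2N\arctan(\omega\min_jT_j)\le\pi$, so its modulus is at most $\bar\Gamma_N$. Thus (3) holds for some $\alpha>0$. □

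It follows that

$$
\mathbb P(\Gamma>\bar\Gamma_N)\le P_N\le\mathbb P(\Gamma>1). \tag{4}
$$

**Remark 1.** The dynamics enter the rest of the paper only through Proposition 1. The theorems therefore hold for any notion of oscillation that follows from linear instability and excludes global asymptotic stability. This includes linear instability itself and the notion used in Takada et al. (2012). The bounds in (4) do not involve the delays, so all our estimates are uniform in them.

## 3 Zero-One Law for the Existence of Oscillations

### 3.1 The toggle switch condition

The equilibria of the toggle switch made of two genes $\rho_-<\rho_+$ are the solutions of

$$
u=F_{\rho_-}(v),\qquad v=F_{\rho_+}(u). \tag{5}
$$

For $A>0$, define

$$
\Psi(A):=\max\Big\{y\Big(1+\frac{A^\nu}{(1+y^\nu)^\nu}\Big)\ :\ y\ge0,\ y(1+y^\nu)\le A\Big\}.
$$

**Lemma 2.** *For $\rho_-<\rho_+$, the following conditions are equivalent.*

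*(a) The system (5) has more than one solution.*

*(b) The system (5) has a solution with $u>v$.*

*(c) $e^{\rho_+}\le\Psi(e^{\rho_-})$.*

**Proof.** Put $H:=F_{\rho_-}\circ F_{\rho_+}$.

(a) ⇒ (b): Two adjacent fixed points of $H$ cannot both have $H'<1$. So some solution of (5) has $\ell(u)\ell(v)\ge1$. By log-concavity, the mean of $\ell$ between $u$ and $v$ is then at least $1$. If $u\le v$, we obtain the contradiction $\rho_+-\rho_-=\int_u^v(1-\ell)\,dx\le0$.

(b) ⇒ (a): Let $x$ be the fixed point of $F_{\rho_-}$. Then $H(x)<x$, so $H$ has a fixed point $u'<x$. Its partner satisfies $v'=F_{\rho_+}(u')>x>u'$, so this is a second solution.

(b) ⇔ (c): Put $A=e^{\rho_-}$ and $y=e^v$, and eliminate $u$ from (5). The condition $u>v$ becomes $y(1+y^\nu)<A$. The second equation says that the function maximized in $\Psi(A)$ equals $e^{\rho_+}$. At the two ends of its interval this function equals $0$ and $A<e^{\rho_+}$, so the intermediate value theorem gives the claim. □

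### 3.2 Two estimates of the loop gain

For $J=[v,u]$ and $v<x<u$, put

$$
d_J(x):=\frac1{x-v}+\frac1{u-x},\qquad \chi(v,x,u):=\ell(x)\,\frac{d_{g(J)}(g(x))}{d_J(x)} .
$$

**Lemma 3.** *The function $\chi$ is continuous and greater than $1$. If each $x_i$ is interior to an interval $J_i=[v_i,u_i]$, and $F_{\rho_i}(J_{i-1})\supset J_i$ for all $i$ modulo $N$, then*

$$
\Gamma\ge\prod_i\chi(v_i,x_i,u_i).
$$

**Proof.** The first claim is the usual expansion of cross-ratios. Choose a Möbius map $h$ such that $h\circ g$ fixes $v,x,u$. Möbius maps preserve the densities $d_J$, so $\chi=(h\circ g)'(x)$. This exceeds $1$ by the convexity argument of Lemma 1.

Since $d_J$ decreases when $J$ grows, we have

$$
\ell(x_i)\,\frac{d_{J_{i+1}}(x_{i+1})}{d_{J_i}(x_i)}\ge\chi(v_i,x_i,u_i).
$$

Multiplying around the ring gives the second claim. □

Next, define

$$
D_n:=\mathbb E\,|I_{(\rho_1,\dots,\rho_n)}| .
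$$

This is the mean logarithmic fold change at the output of an open chain of $n$ random genes, as the input ranges over all concentrations.

The *backward orbit* of a point $y$ under $w=(\rho_1,\dots,\rho_n)$ is obtained by applying $F_{\rho_n}^{-1},F_{\rho_{n-1}}^{-1},\dots$ in turn. We say that it *dies* when a preimage fails to exist. It survives all $n$ steps exactly when $y\in I_w$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold.*

*(a) $P_N\le8\nu N^2D_N$.*

*(b) Suppose there is a point $z$ such that, for a random word $w$ of length $m$, each of the events $I_w\subset(-\infty,z)$ and $I_w\subset(z,\infty)$ has probability at least $\eta$. Then, for $n\ge2$,*

$$
D_n\le(\log2+\nu\,\mathbb E\rho^+)\,(1-\eta)^{\lfloor(n-2)/m\rfloor}.
$$

**Proof.** (a) Suppose $\Gamma>1$, and put $\Pi_k:=\prod_{i=0}^{k-1}\ell(x_i)$. Rotate the labels so that the periodic sequence $\Pi_k\Gamma^{-k/N}$ is maximal at $k=0$. Then $\Pi_k\le\Gamma$ for $0\le k\le N$.

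Let $r:=1/(4\nu N)$, $J_0:=[x_0,x_0+r/\Gamma]$ and $J_k:=F_{\rho_k}(J_{k-1})$. If $|J_i|\le2r$ for all $i<k$, the Lipschitz bound on $\log\ell$ gives

$$
e^{-1/2}\le\frac{|J_k|}{r\,\Pi_k/\Gamma}\le e^{1/2},
$$

and hence $|J_k|\le2r$. By induction this holds up to $k=N$, so $|J_N|\ge r/2$.

Thus one of the $N$ rotations $w$ of $(\rho_1,\dots,\rho_N)$ has $|I_w|\ge1/(8\nu N)$. Markov's inequality, a union bound and (4) give (a).

(b) Condition on $\rho_n$ and $\rho_{n-1}$. By (2), a surviving point must lie in an interval of length $|g(\rho_{n-1})|\le\log2+\nu\rho_{n-1}^+$. Wherever its backward orbit is, the next $m$ genes kill it with conditional probability at least $\eta$. Integrating the survival probability over the starting point gives (b). □

### 3.3 Analytic condition in terms of the extreme genes

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Suppose the support of $\rho$ is bounded, with minimum $\rho_-$ and maximum $\rho_+$, and*

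$$
e^{\rho_+}\le\Psi(e^{\rho_-}). \tag{6}
$$

*Then there is $N_0$ such that every network (1) with $N\ge N_0$ and all $\rho_i\in[\rho_-,\rho_+]$ has a linearly unstable equilibrium. In particular, $P_N=1$ for $N\ge N_0$.*

*(ii) In every other case, there are $C>0$ and $\theta\in(0,1)$ such that $P_N\le C\theta^N$.*

**Proof.** (i) By Lemma 2, (5) has a solution with $u>v$. For every $\rho_i\in[\rho_-,\rho_+]$ we have $F_{\rho_i}(v)\ge u$ and $F_{\rho_i}(u)\le v$. Hence $F_{\rho_i}([v,u])\supset[v,u]$, and $F_{\rho_i}$ maps each of $(-\infty,v]$ and $[u,\infty)$ into the other. Since $N$ is odd, all $x_i$ lie in $(v,u)$.

Again because $N$ is odd, two consecutive levels $x_i,x_{i+1}$ lie on the same side of $(u+v)/2$. If both are at least $(u+v)/2$, then

$$
\frac{u+v}2\le x_{i+1}\le F_{\rho_+}(x_i)\le v+\nu(u-x_i).
$$

The other case is symmetric. In either case, $x_i$ is at distance at least $(u-v)/(2\nu)$ from both $u$ and $v$.

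Lemma 3 and compactness now give $\Gamma\ge1+c$, where $c>0$ depends only on $\nu$ and $\rho_\pm$. Since $\bar\Gamma_N\to1$, Proposition 1 applies for large $N$.

(ii) The support contains two points $\rho'<\rho''$ that violate Lemma 2(c). For bounded support, take the extremes. For unbounded support, use the bound $\Psi(A)\le A(1+A^\nu)$, which is finite and tends to $0$ as $A\to0$.

For this pair, (5) has a unique solution $(u,v)$, and $u\ne v$. By Lemma 1, the ranges of $(F_{\rho'}\circ F_{\rho''})^k$ and $(F_{\rho''}\circ F_{\rho'})^k$ shrink to $u$ and $v$, respectively. For some $k$, their closures lie strictly on opposite sides of $(u+v)/2$.

This persists in neighborhoods of the two words, and these neighborhoods have positive probability. By Lemma 4, $D_N$ and $P_N$ decay exponentially. □

## 4 Exact Asymptotics of the Probability of Oscillations

In this section we add the following assumption, which covers log-normal and gamma distributed strengths.

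**Assumption 3.** The variable $\rho$ has a bounded, everywhere positive density $q$.

### 4.1 Trace formula for the loop gain

For $\operatorname{Re}s>0$, let $\mathcal T_s$ be the integral operator on $L^2(\mathbb R)$ with kernel

$$
k_s(x,y):=\ell(x)^{s/2}\,q(y-g(x))\,\ell(y)^{s/2}.
$$

**Proposition 2.** *Suppose Assumptions 1–3 hold. Then $\mathcal T_s$ is a Hilbert–Schmidt operator that depends analytically on $s$, and*

$$
\mathbb E\,\frac{\Gamma^s}{1+\Gamma}=\operatorname{Tr}\mathcal T_s^N. \tag{7}
$$

**Proof.** We have $\ell(x)\le\nu\min(1,e^{\nu x})$ and $g(x)\le-\nu x$. For real $s>0$, it follows that

$$
\mathbb E\int\ell(x)^s\,\ell(\rho+g(x))^s\,dx\le C_s(1+\mathbb E\rho^+)<\infty. \tag{8}
$$

The integral of $k_s^2$ is at most $\|q\|_\infty$ times the left side of (8). Analyticity follows from $|k_z|\le\nu^{\operatorname{Re}z-s}k_s$ for $\operatorname{Re}z\ge s$. For every $n\ge2$, odd or even, we therefore have

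$$
Z_n(s):=\operatorname{Tr}\mathcal T_s^n=\int_{\mathbb R^n}\prod_{i=1}^n\ell(x_i)^s\,q(x_i-g(x_{i-1}))\,dx,\qquad x_0:=x_n. \tag{9}
$$

The map $\Phi(x):=(x_i-g(x_{i-1}))_{i=1}^n$ has Jacobian determinant $1-(-1)^n\prod_i\ell(x_i)$. For odd $n=N$, it is a bijection of $\mathbb R^N$, because each choice of strengths has exactly one equilibrium. Its determinant is then $1+\Gamma$, and the substitution $(\rho_i)=\Phi(x)$ in (9) gives (7). □

For real $s>0$, let $\lambda(s)$ be the spectral radius of $\mathcal T_s$, and put $\Lambda:=\log\lambda$.

**Lemma 5.** *Suppose Assumptions 1–3 hold, and let $s>0$.*

*(a) $\lambda(s)>0$, and $\Lambda$ extends analytically to a complex neighborhood of $s$. There, $Z_n(z)=e^{n\Lambda(z)}(1+O(\theta^n))$ uniformly, for some $\theta<1$.*

*(b) On each compact set of real $t\neq0$, the ratio $Z_n(s+\mathrm it)/Z_n(s)$ tends to zero uniformly at an exponential rate.*

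*(c) $\Lambda''(s)>0$, and $\Lambda(s)\to\infty$ as $s\to\infty$.*

*(d) $D_n\sim c\,\lambda(1)^n$ for some $c>0$, and $\lambda(1)<1$.*

The proof is given in Appendix A.

### 4.2 Three regimes

Define

$$
\lambda_1:=\lambda(1)=\lim_{n\to\infty}\frac{D_{n+1}}{D_n},\qquad \gamma:=\Lambda'(1).
$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $N\to\infty$ through odd values.*

*(i) If $\gamma>0$, then*

$$
P_N\sim\lambda_1^N .
$$

*Conditionally on oscillation, the average gain $L$ tends to $e^\gamma>1$ in probability.*

*(ii) If $\gamma=0$, then $P_N\sim\frac12\lambda_1^N$.*

*(iii) If $\gamma<0$, then $\Lambda$ has a unique minimizer $s_*>1$, and*

$$
P_N\sim\Big(\frac1{s_*}+\frac1{s_*-1}\Big)\frac{\lambda(s_*)^N}{\sqrt{2\pi N\Lambda''(s_*)}} .
$$

*Conditionally on oscillation, $\Gamma$ converges in distribution, so $L\to1$ in probability.*

**Proof.** By (7), the formula

$$
m_{N,s}(B):=\frac1{Z_N(s)}\,\mathbb E\Big[\frac{\Gamma^s}{1+\Gamma}\,;\ \log\Gamma\in B\Big]
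$$

defines a probability measure on $\mathbb R$ with characteristic function $\varphi_N(t)=Z_N(s+\mathrm it)/Z_N(s)$. For every $b\ge0$,

$$
\mathbb P(\log\Gamma>b)=Z_N(s)\int_{(b,\infty)}\big(e^{-sy}+e^{(1-s)y}\big)\,m_{N,s}(dy). \tag{10}
$$

By (4), it suffices to evaluate (10) along an arbitrary nonnegative sequence $b=b_N\to0$.

Lemma 5(a) gives $Z_N(s)\sim\lambda(s)^N$. It also shows that, under $m_{N,s}$, the variable $(y-N\Lambda'(s))/\sqrt N$ converges to a centered normal law with variance $\Lambda''(s)>0$.

(i), (ii): Take $s=1$, so that the integrand in (10) is $1+e^{-y}$. Every bounded interval has mass tending to zero. The positive half-line has mass tending to $1$ if $\gamma>0$, and to $1/2$ if $\gamma=0$. This gives both asymptotic formulas. Moreover, for $\varepsilon>0$,

$$
\mathbb P(\Gamma>1,\ |\log L-\gamma|>\varepsilon)\le2Z_N(1)\,m_{N,1}(|y/N-\gamma|>\varepsilon)=o(\lambda_1^N),
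$$

which proves the conditional statement in (i).

(iii): The minimizer exists and is unique by Lemma 5(c). Take $s=s_*$, and put $\tilde m_N:=\sqrt{2\pi N\Lambda''(s)}\,m_{N,s}$. Since $\Lambda'(s)=0$, Lemma 5(a) gives $|\varphi_N(t)|\le2e^{-cNt^2}$ for small $|t|$ and large $N$. Lemma 5(b) controls the rest of any bounded range of $t$.

Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give $\int h\,d\tilde m_N\to\int h\,dy$. They also bound these integrals uniformly over $N$ and over all translates of $h$.

Convergence on these test functions implies that $\tilde m_N$ converges vaguely to Lebesgue measure (Breiman, 1968, Theorem 10.7). The uniform bound, applied to a Fejér kernel, shows that all unit intervals have uniformly bounded $\tilde m_N$-mass.

The integrand in (10) decays exponentially because $s>1$. Hence, whenever $0\le b_N\to b$,

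$$
\mathbb P(\log\Gamma>b_N)\sim\frac{\lambda(s)^N}{\sqrt{2\pi N\Lambda''(s)}}\Big(\frac{e^{-sb}}{s}+\frac{e^{(1-s)b}}{s-1}\Big).
$$

The case $b=0$ gives $P_N$, and the cases $b>0$ give the conditional limit law. □

**Remark 2.** A similar division into three regimes occurs for the survival of subcritical branching processes in a random environment (Geiger et al., 2003). There the basic quantity is a product of independent factors. Here each factor $\ell(x_i)$ depends on all the genes, and (7) takes the place of independence.

## 5 Critical Length under Weak Heterogeneity

Let $\rho$ be normal with fixed mean $\mu$ and variance $\sigma^2$. Let $\bar x$ be the fixed point of $F_\mu$. Then $L_0:=\ell(\bar x)$ is the average gain of the homogeneous ring with $R^2=e^\mu$.

Define the *cost* of a word as $\frac12\sum_i(\rho_i-\mu)^2$. Let $V(y)$ be the infimum of the costs of all words $w$ with $y\notin I_w$, and put

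$$
\Delta:=V(\bar x).
$$

Thus $\Delta$ is the least mismatch needed to build an open chain whose output cannot reach the nominal operating point.

**Theorem 3.** *Suppose Assumption 1 holds and the $\rho_i$ are independent with law $\mathcal N(\mu,\sigma^2)$. Let $\sigma\to0$.*

*(i) If $L_0\ne1$, then $\gamma\to\log L_0$. Hence, for small $\sigma$, case (i) of Theorem 2 applies if $L_0>1$, and case (iii) applies if $L_0<1$.*

*(ii) If $L_0>1$, then $0<\Delta<\infty$ and $\sigma^2\log(1-\lambda_1)\to-\Delta$. Moreover, for each $\varepsilon\in(0,\Delta)$ there is $N_0$, independent of $\sigma$, such that*

$$
\begin{aligned}
P_N&\to1\quad\text{uniformly for }N_0\le N\le e^{(\Delta-\varepsilon)/\sigma^2},\\
P_N&\to0\quad\text{uniformly for }N\ge e^{(\Delta+\varepsilon)/\sigma^2}.
\end{aligned}
$$

**Proof.** Part (i) is proved in Appendix B. We prove (ii), and put $\varepsilon':=\varepsilon/4$.

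*Step 1: properties of $V$.* The one-letter word $(y)$ shows that $V(y)<\infty$. Changing the last letter of $w$ translates $I_w$ by the same amount, so $\sqrt{2V}$ is $1$-Lipschitz.

Since $L_0>1$, a small interval around $\bar x$ is contained in its image under $F_\rho$ for all $\rho$ near $\mu$. Hence $\Delta>0$.

As in Lemma 1, $F_\mu^2$ has three fixed points $\bar v<\bar x<\bar u$. The words $(\mu,\dots,\mu)$ and continuity show that $V=0$ outside $(\bar v,\bar u)$. So $B:=\{V\ge\varepsilon'\}$ is a compact subset of $(\bar v,\bar u)$. The iterates of $F_\mu^{-1}$ converge to $\bar x$ uniformly on $B$.

*Step 2: long rings.* Choose a word $w$ of cost less than $\Delta+\varepsilon'$ such that $\bar x$ is outside the closure of $I_w$. The words $(\mu,w)$ and $(w,\mu)$ have this same cost and a common length $m'$. The closures of their ranges lie strictly on opposite sides of $\bar x$.

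Taking small neighborhoods of these two words, we can apply Lemma 4(b) with $\eta':=e^{-(\Delta+2\varepsilon')/\sigma^2}$ when $\sigma$ is small. Together with Lemmas 4(a) and 5(d), this gives

$$
1-\lambda_1\ge\eta'/m',\qquad P_N\le CN^2e^{-\eta'N/m'}, \tag{11}
$$

where $C$ does not depend on $\sigma\le1$. If $N\ge e^{(\Delta+\varepsilon)/\sigma^2}$, then $\eta'N\ge N^{\varepsilon/(2\Delta+2\varepsilon)}$. So $P_N\to0$ uniformly in this range.

*Step 3: return of backward orbits.* Choose closed intervals $U\subsetneq U'$ of positive length, centered at $\bar x$, with $V\ge\Delta-\varepsilon'$ on $U'$. Call a word *cheap* if its cost is less than $\Delta-2\varepsilon'$. We claim that there is $m$ such that, under every cheap word of length $m$, the backward orbit of each $y\in U'$ survives and visits $U$ at one of the steps $1,\dots,m$.

The orbit survives because $V(y)$ exceeds the cost of the word. For any point $y'$ of the orbit, concatenation of words gives $V(y)\le V(y')+\Delta-2\varepsilon'$. So the orbit stays in $B$.

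By Step 1 and continuity, there are $n\ge1$ and $c>0$ such that any $n$ backward steps from $B$ with cost at most $c$ end in $U$. Take $m:=n\lceil\Delta/c\rceil$. One of the blocks of length $n$ has cost at most $c$, and the claim follows.

Let $\eta$ be the probability that a random word of length $m$ is not cheap. A chi-square tail bound gives $\eta\le e^{-(\Delta-3\varepsilon')/\sigma^2}$ for small $\sigma$.

A backward orbit in $U$ returns to $U$ before dying with probability at least $1-\eta$. Restarting at each return gives $D_k\ge|U|(1-\eta)^k$, so $1-\lambda_1\le\eta$. Since $\varepsilon$ is arbitrary, this and (11) prove that $\sigma^2\log(1-\lambda_1)\to-\Delta$.

*Step 4: short rings.* Let $m\le N\le e^{(\Delta-\varepsilon)/\sigma^2}$. With probability at least $1-N\eta\ge1-e^{-\varepsilon'/\sigma^2}$, every $m$ cyclically consecutive genes form a cheap word. We work on this event.

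Start a backward orbit in $U'$ at any gene, and continue it around the ring indefinitely. By Step 3, it survives and visits $U$ infinitely often.

Let $G_i$ be the composition once around the ring that fixes $x_i$, and put $J_i:=\bigcap_kG_i^{2k}(\mathbb R)$. Survival gives $J_i\supset U'$. By Lemma 1, $G_i^2$ has three fixed points, namely the endpoints of $J_i$ and the interior point $x_i$. Since $F_{\rho_i}\circ G_{i-1}=G_i\circ F_{\rho_i}$, we have $F_{\rho_i}(J_{i-1})=J_i$.

Under $G_N^{-2}$, all interior points of $J_N$ converge to $x_N$. The backward orbit of $\bar x$ therefore approaches the cycle $(x_i)$. Since it visits the closed set $U$ infinitely often, some $x_j$ lies in $U$.

Also $|\rho_i-\mu|\le\sqrt{2\Delta}$ for all $i$, so (2) confines $J_j$ to a fixed bounded set. As $x_j\in U$ and $J_j\supset U'$, Lemma 3 and compactness give $\Gamma\ge1+c'$, with $c'>0$ independent of $N$ and $\sigma$. Choose $N_0\ge m$ such that $\bar\Gamma_N<1+c'$ for all $N\ge N_0$. Then (4) completes the proof. □

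## 6 Example and Biological Insight

### 6.1 A library of two genes

Let $\nu=2$ and $M=1$. In a homogeneous ring, $p^*(1+p^{*2})=R^2$ and $L=2p^{*2}/(1+p^{*2})$. For $R^2\ge5$ we have $p^*>3/2$, so

$$
L>\frac{18}{13}>\frac43\ge\bar\Gamma_N^{1/N}.
$$

Every such homogeneous ring oscillates, for every odd $N\ge3$ and all delays.

The value $\Psi(5)$ is the maximum of $y+25y/(1+y^2)^2$ over $y(1+y^2)\le5$. Taking $y=0.6$ gives $\Psi(5)>8.7$. The bounds $y<1.6$ and $y/(1+y^2)^2\le3\sqrt3/16$ give $\Psi(5)<9.8$.

By Theorem 1, all sufficiently long rings with strengths in $[5,8.7]$ oscillate. In contrast, a long random mixture of the strengths $5$ and $10$ is globally stable with probability exponentially close to one, whatever the delays. Yet either gene alone makes an oscillator of every odd length $N\ge3$.

### 6.2 Biological insight: length, delay and mismatch

For identical genes, adding genes favors oscillations. For a random library, long rings continue to oscillate only under the matching condition (6). By Lemma 2, this condition can be tested on a circuit of two genes.

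Time delay cannot compensate for mismatch in a long ring. Under Assumption 3, suppose the delays are chosen in the best possible way after the genes have been drawn. By Theorem 2, this multiplies $P_N$ by a factor that tends to one.

In case (i) of Theorem 2, the closed loop can be predicted from open chains. Each added gene multiplies the mean logarithmic fold change of a long chain by approximately $\lambda_1$, and the ring oscillates with probability $(1+o(1))\lambda_1^N$.

Finally, the constant $\Delta$ has simple bounds when $L_0>1$. If $\rho_\pm=\mu\pm\delta$ satisfy (6) for some $\delta>0$, then

$$
\frac{\delta^2}2\le\Delta\le\frac12\Big(\log\frac{\nu}{\nu-L_0}\Big)^2 .
$$

For the lower bound, the interval $[v,u]$ in the proof of Theorem 1(i) contains $\bar x$. It lies in $I_w$ whenever all letters of $w$ are in $[\rho_-,\rho_+]$. The upper bound is the cost of the one-letter word $(\bar x)$.

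## 7 Conclusion

We have determined which libraries of repressors produce long oscillating rings, in terms of the toggle switch formed by the two extreme genes. For libraries with a bounded positive density, a trace formula has given the exact asymptotics of the probability of oscillations. For weak log-normal heterogeneity, we have located the critical length on the logarithmic scale. The results assume a common Hill coefficient, comparable degradation rates and independent strengths. Activators and leaky promoters have not been treated.

## A Proof of Lemma 5

We use Jentzsch's theorem in the following form (Schaefer, 1974, Theorems V.5.2 and V.6.6). A compact integral operator on $L^2$ with an almost everywhere positive kernel has positive spectral radius. This radius is an algebraically simple eigenvalue with almost everywhere positive left and right eigenfunctions. The rest of the spectrum has smaller modulus.

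(a) For $z$ near $s$, analytic perturbation of the simple eigenvalue gives $\mathcal T_z^n=\lambda(z)^nE_z+Q_z^n$. Here $E_z$ is a rank-one projection, and $\|Q_z^n\|\le C(\theta|\lambda(z)|)^n$ with $\theta<1$. The claim follows from $|\operatorname{Tr}Q_z^n|\le\|Q_z\|_{\rm HS}^2\|Q_z^{n-2}\|$. We also note that $\lambda(s)^{-n}\mathcal T_s^n\to E_s$ in Hilbert–Schmidt norm.

(b) Let $t\ne0$, and suppose $\mathcal T_{s+\mathrm it}f=\zeta f$ with $f\ne0$ and $|\zeta|\ge\lambda(s)$. Then

$$
\lambda(s)|f|\le|\zeta f|\le\mathcal T_s|f| .
$$

Pairing with the positive left eigenfunction of $\mathcal T_s$ forces equality throughout. So $|f|>0$ almost everywhere. Equality in the triangle inequality shows that $\ell^{\mathrm it/2}f$ has constant argument. The eigenvalue equation then gives $\ell(x)^{\mathrm it}=\zeta/\lambda(s)$ almost everywhere. This is impossible, because $\log\ell$ is strictly increasing.

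Thus the spectral radius of $\mathcal T_{s+\mathrm it}$ is less than $\lambda(s)$. Continuity in $t$ and compactness give $\|\mathcal T_{s+\mathrm it}^n\|\le C(\theta\lambda(s))^n$ uniformly, with $\theta<1$. The trace is estimated as in (a).

(c) Let $n$ be even, and normalize the integrand of (9) to a probability density on $\mathbb R^n$. By (a), the variance of $\sum_i\log\ell(x_i)$ under this density is

$$
(\log Z_n)''(s)=n\Lambda''(s)+o(1).
$$

Given the odd coordinates, the even ones are independent. The variance is therefore at least $(n/2)\,\mathbb E\,W(x_1,x_3)$, where $W>0$ is the minimum of $1$ and the conditional variance of $\log\ell(x_2)$.

Write $k_s^{(n)}$ for the kernel of $\mathcal T_s^n$. The density of $(x_1,x_3)$ is

$$
k_s^{(2)}(x_1,x_3)\,k_s^{(n-2)}(x_3,x_1)/Z_n(s).
$$

By the Hilbert–Schmidt convergence in (a), it converges in $L^1$ to a probability density. Hence $\mathbb EW$ has a positive limit, and $\Lambda''(s)>0$.

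Next, choose a bounded interval $U$ on which $\ell\ge\ell_0>1$. For $s\ge1$ we have $k_s\ge\ell_0^{s-1}k_1$ on $U\times U$. The kernel $k_1$ has positive spectral radius on $L^2(U)$, so $\lambda(s)\ge c\,\ell_0^{s-1}\to\infty$.

(d) Since $|I_w|=\int|F_w'(x)|\,dx$, the chain rule gives $D_n=\langle\phi,\mathcal T_1^{n-3}\psi\rangle$ for $n\ge3$, where

$$
\phi(x):=\ell(x)^{1/2}\,\mathbb P(\rho>x),\qquad \psi(x):=\ell(x)^{1/2}\,\mathbb E\,\ell(\rho+g(x)).
$$

Both functions are positive. They belong to $L^2$ by Assumption 2 and (8). Hence $D_n\sim c\,\lambda(1)^n$ with $c>0$. The support of $\rho$ is unbounded, so $D_n$ decays exponentially by the proof of Theorem 1(ii). Thus $\lambda(1)<1$. □

## B Proof of Theorem 3(i)

Write $\log^+:=\max(\log,0)$. We show that, for $s$ in a neighborhood of $1$,

$$
\Lambda(s)\to s\log L_0-\log^+L_0\qquad(\sigma\to0). \tag{12}
$$

Since $\Lambda$ is convex, this implies $\Lambda'(1)\to\log L_0$.

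*Lower bound.* Let $U$ be a small closed interval centered at $\bar x$. There is $\delta>0$ such that, for $|\rho-\mu|\le\delta$, the interval $U$ is mapped into itself by $F_\rho$ if $L_0<1$, and by $F_\rho^{-1}$ if $L_0>1$. If all $|\rho_i-\mu|\le\delta$, the unique equilibrium therefore has all $x_i\in U$.

Restricting (7) to this event and letting $N\to\infty$ gives

$$
\Lambda(s)\ge\log\mathbb P(|\rho-\mu|\le\delta)+\min_U\,(s\log\ell-\log^+\ell).
$$

Now let $\sigma\to0$, and then shrink $U$.

*Upper bound.* The only factor of $k_s(x,y)$ that couples $x$ and $y$ is $e^{yg(x)/\sigma^2}$. Since $g$ decreases, all ordered $2\times2$ minors of $k_s$ are nonpositive. By the Cauchy–Binet formula for kernels (Karlin, 1968), those of $k_s^{(n)}$ are nonnegative for even $n$. Removing the inversions of a permutation one at a time then gives

$$
\prod_{j=1}^m k_s^{(n)}(y_j,y_{j+1})\le\prod_{j=1}^m k_s^{(n)}(y_j,y_j),\qquad y_{m+1}:=y_1 .
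$$

Integration yields $Z_{nm}(s)\le Z_n(s)^m$. Letting $m\to\infty$, we obtain

$$
\lambda(s)^n\le Z_n(s)\qquad(n\text{ even}). \tag{13}
$$

Fix an even $n$. The solutions of $\Phi(x)=(\mu,\dots,\mu)$ correspond to the fixed points of $F_\mu^2$. By Lemma 1, there is one if $L_0<1$. If $L_0>1$, there are two more, at which $(F_\mu^2)'=:L_2^2<1$. All are nondegenerate, since the Jacobian determinant is $1-\prod_i\ell(x_i)$.

The inequalities $\Phi_i+g(\Phi_{i-1})\le x_i\le\Phi_i$ give $|x|\le C(1+|\Phi(x)|)$. Outside fixed neighborhoods of the solutions, we therefore have $|\Phi(x)-(\mu,\dots,\mu)|\ge c(1+|x|)$. This region contributes $o(1)$ to (9) as $\sigma\to0$. Changing variables near each solution gives

$$
Z_n(s)\to\frac{L_0^{ns}}{|1-L_0^n|}+\mathbf 1_{\{L_0>1\}}\,\frac{2L_2^{ns}}{1-L_2^n}.
$$

Insert this in (13) and let $n\to\infty$. If $L_0<1$, we obtain $\limsup\Lambda(s)\le s\log L_0$. If $L_0>1$, we obtain

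$$
\limsup_{\sigma\to0}\Lambda(s)\le\max\{(s-1)\log L_0,\ s\log L_2\},
$$

and the first term is the larger one for $s$ near $1$. This proves (12). □
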